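# Optimal Contamination Sensitivity in Regression with Unknown Carrier Distribution and Known Error Law

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We study the bias of regression estimates under a small fraction of arbitrary outliers, when the errors have a known symmetric log-concave distribution $F$ with density $f$ and the distribution of the carriers is unknown. He and Simpson gave a lower bound for the contamination sensitivity of any estimate. We find the smallest factor $K$ such that, in every dimension, one estimate is within $K$ of this bound at all nondegenerate carrier distributions with finite mean. It is

$$K(F)=\sup_{0<q<1}\frac{4f(0)\,q(1-q)}{f(F^{-1}(q))}.$$

This equals 1 for normal and logistic errors and 2 for double exponential errors. The estimate is a weighted average of elemental fits. It is regression and affine equivariant, and it can be modified to have breakdown-point 0.5 and, for normal errors and carriers with second moments, full efficiency. When $F$ is only known to be symmetric and unimodal, we construct a nonlinear fit whose error at the normal model is asymptotically no larger than the lower bound for linear fits, at every contamination fraction below one half.

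*Key words and phrases:* linear model, minimax bias, contamination sensitivity, elemental fits, isoperimetric function.

## 1. Introduction

Let $H_0$ be the distribution of $z=(y,x)\in\mathbb R\times\mathbb R^p$ under the model

$$y=\theta_0'x+u, \tag{1.1}$$

where $x$ has distribution $G$ and is independent of $u$. The error $u$ has distribution function $F$, with a symmetric unimodal density $f$. We observe an i.i.d. sample $z_1,\dots,z_n$ from

$$H=(1-\varepsilon)H_0+\varepsilon H^*, \tag{1.2}$$

where $H^*$ is arbitrary and $\varepsilon\le 1/2$. Throughout we write

$$r(\theta)=y-\theta'x,\qquad \bar\varepsilon=\frac{\varepsilon}{1-\varepsilon},\qquad D(t)=2F(|t|)-1,\qquad \|v\|=E_G|v'x|.$$

If $G=N(0,\Sigma)$, then $\|v\|=(2/\pi)^{1/2}|v|_\Sigma$, where $|v|_\Sigma=(v'\Sigma v)^{1/2}$ is the usual invariant norm.

The maximum bias $B(T,G,\varepsilon)$ of a sequence of estimates $T=\{T_n\}$ is the infimum of the numbers $b$ such that $P(\|T_n-\theta_0\|>b)\to0$ for all $\theta_0$ and $H^*$. Its *contamination sensitivity* is

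$$\gamma(T,G)=\limsup_{\varepsilon\downarrow0}B(T,G,\varepsilon)/\varepsilon .$$

A lower bound follows from an argument of Huber (1964), developed for general models by He and Simpson (1993). The maximum of the densities of the two models with $\theta_0=\pm v$ has total mass $1+E_GD(v'x)$. Hence one distribution $H$ has the form (1.2) for both models whenever

$$E_GD(v'x)\le\bar\varepsilon . \tag{1.3}$$

Since $D(t)\le2f(0)|t|$, every estimate, even one that uses $G$, satisfies

$$\gamma(T,G)\ge\frac1{2f(0)} . \tag{1.4}$$

The MM-estimates of Yohai (1985) have breakdown-point 0.5 and a high efficiency that does not depend on $G$. Yohai also compared their bias with that of the bounded influence estimates of Krasker and Welsch (1982), and found that neither is always smaller. This suggests asking whether optimal bias, like efficiency, can be obtained for all $G$ at once. For normal errors we would want an estimate with the following properties:

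(a) It is efficient for every $G$.

(b) Its breakdown-point is 0.5.

(c) It attains (1.4) for every $G$.

Property (c) is the difficult one. For $p=1$ it holds for the median of the ratios $y_i/x_i$; see Martin, Yohai and Zamar (1989). At the normal model the bias of the MM-estimates has order $\varepsilon^{1/2}$, so their sensitivity is infinite; see Berrendero, Mendes and Tyler (2007). The sensitivity of locally linear estimates grows at least like $p^{1/2}$ (He and Simpson, 1993). The projection estimates of Maronna and Yohai (1993) come within a factor of about 2 of the bound for elliptical carriers. The deepest fit of Rousseeuw and Hubert (1999) has the optimal order of error (Gao, 2020), but that result does not identify the best constant. We know of no published estimate with property (c) when $p\ge2$.

We show that (a), (b) and (c) are compatible when the errors are normal with known variance, under moment conditions on $G$. We also determine exactly how far (c) can fail for other symmetric log-concave errors. It can be achieved in all dimensions if and only if

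$$f(t)\ge4f(0)F(t)(1-F(t))\quad\text{for all }t. \tag{1.5}$$

The logistic distribution gives equality in (1.5).

These results have three restrictions. They require $F$, including its scale, to be known. They are exact as $\varepsilon\to0$, while at fixed $\varepsilon$ our upper and lower bounds for linear fits do not coincide. Finally, no fast algorithm is claimed. The first two restrictions are removed in Section 5, at the cost of a fitted surface that is not a hyperplane.

Several of our tools come from elsewhere. Multiplicative weights and their averaging over time are standard; see Cesa-Bianchi and Lugosi (2006). The function $f\circ F^{-1}$ is the isoperimetric function of $F$; see Bobkov (1996). The correction scheme of Section 5 is modeled on that of Hébert-Johnson, Kim, Reingold and Rothblum (2018). That leaving the model can improve a robustness constant was shown by Bousquet, Kane and Moran (2019) for density estimation; see also Blanc (2026) for classification. The main new ingredient is Lemma 2.1, which compares many fits at a single observation without using $G$.

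Section 2 defines the estimates and Section 3 treats their bias. Section 4 deals with breakdown-point and efficiency, and Section 5 with unknown $F$. The proofs are collected in Section 6.

## 2. Averaged elemental estimates

In Sections 2 to 4 we make the following assumption.

**(A)** $F$ is known and has a symmetric log-concave density $f$.

Put $I(q)=f(F^{-1}(q))$ and define

$$K(F)=\sup_{0<q<1}\frac{4f(0)q(1-q)}{I(q)},\qquad a=\frac{2f(0)}{K(F)},\qquad k(t)=1-e^{-a|t|}. \tag{2.1}$$

Under (A) the function $I$ is concave, so $1\le K(F)\le2$.

Suppose that $N$ fits predict the values $\ell_1,\dots,\ell_N$ for one observation. Lemma 2.1 in the Appendix constructs disjoint intervals $J_1,\dots,J_N$ such that

$$P(\ell_i+u\in J_i)=\frac1N\Big(1+\frac1N\sum_{j=1}^Nk(\ell_i-\ell_j)\Big). \tag{2.2}$$

Say that fit $i$ *wins* if $y\in J_i$. By (2.2), a correct fit wins more often than one time in $N$, and the excess measures its distance from the other fits.

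The construction first sorts the $\ell_i$. Let $\pi(y;\ell_1,\dots,\ell_N)$ be the indicator that fit 1 wins, averaged over all ways of ordering ties. Put

$$n_1=\lfloor n/2\rfloor,\qquad\delta_n=\min\{1/2,\,(p\log n/n)^{1/3}\},\qquad N=\lceil1/\delta_n\rceil,\qquad\eta=\delta_n^2 .$$

The estimate is computed in three stages.

**Stage 1.** For each subset of $z_1,\dots,z_{n_1}$ whose carriers form a basis of the span of $x_1,\dots,x_{n_1}$, take the vector in that span which fits the subset exactly. These elemental fits form a list $\mathcal C$ of at most $n^p$ candidates.

**Stage 2.** Start from the uniform distribution $\lambda_{n_1+1}$ on $\mathcal C$. For $t=n_1+1,\dots,n$ define

$$e_t(\theta)=N\,E\,\pi(y_t;\theta'x_t,\vartheta_2'x_t,\dots,\vartheta_N'x_t), \tag{2.3}$$

where the expectation is over independent $\vartheta_2,\dots,\vartheta_N$ with distribution $\lambda_t$. Let $\lambda_{t+1}$ be the distribution given by

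$$\lambda_{t+1}(\theta)\propto\lambda_t(\theta)\,(1-\eta+\eta e_t(\theta)). \tag{2.4}$$

Let $\bar\lambda$ be the average of $\lambda_{n_1+1},\dots,\lambda_n$.

**Stage 3.** Let $\Delta_n(\theta,\vartheta)$ be the fraction of the sample at which exactly one of $r(\theta)$ and $r(\vartheta)$ is positive. Let $\theta^c$ be the first candidate that minimizes $\sum_\theta\bar\lambda(\theta)\Delta_n(\theta,\cdot)$, and let $w_n$ be the minimum value. The estimate $T_n$ is the mean of $\bar\lambda$ conditioned on

$$\Delta_n(\theta,\theta^c)\le w_n^{1/2}. \tag{2.5}$$

**Remark 2.1.** Neither $G$ nor $\varepsilon$ enters the definition. The weights depend only on the residuals of the candidates. Therefore $T_n$ is regression and affine equivariant whenever $x_1,\dots,x_{n_1}$ span $\mathbb R^p$.

The following Theorem requires no condition on $G$. Here and below, $C$ denotes absolute constants.

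**Theorem 2.1.** *Assume (A). For all $p$, $G$, $\theta_0$, $H^*$ and $\varepsilon\le1/2$, with probability at least $1-2/n$,*

$$\sum_{\theta\in\mathcal C}\bar\lambda(\theta)\,E_Gk((\theta-\theta_0)'x)\le\bar\varepsilon+C\delta_n . \tag{2.6}$$

## 3. Bias under contamination

To measure the bias by $\|\cdot\|$ we need one more assumption.

**(B)** $0<E_G|v'x|<\infty$ for all $v\ne0$.

Under (B), the function

$$\omega(t)=\sup_{\|v\|=1}E_G\big(|v'x|\,1\{|v'x|>t\}\big)$$

tends to 0 as $t\to\infty$. It is the same function for all nonsingular centered normal carriers, in any dimension.

**Theorem 3.1.** *Assume (A) and (B). For each $\beta>0$ there is $\alpha>0$, depending only on $\beta$ and $\omega$, such that if $\varepsilon+\delta_n\le\alpha$, then with probability at least $1-3/n$,*

$$\|T_n-\theta_0\|\le(1+\beta)\,\frac{K(F)}{2f(0)}\,(\varepsilon+C\delta_n).$$

*In particular, $\gamma(T,G)\le K(F)/(2f(0))$.*

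The next Theorem shows that the factor $K(F)$ cannot be reduced by any estimate, equivariant or not.

**Theorem 3.2.** *Assume (A) and let $0<K'<K(F)$. There is a dimension $p$ in which every sequence of estimates $T$ has*

$$\gamma(T,G)\ge K'/(2f(0))$$

*for some finitely supported $G$ satisfying (B).*

**Corollary 3.1.** *Under (A), $K(F)$ is the smallest constant $K$ such that, for every $p$, some estimate has $\gamma(T,G)\le K/(2f(0))$ for all $G$ satisfying (B). Thus (1.4) can be attained for all such $G$ at once, in every dimension, if and only if (1.5) holds.*

**Remark 3.1.** Comparing the bivariate normal probability of a square with that of its inscribed disc gives $(2\Phi(t)-1)^2\ge1-e^{-t^2/2}$. This is (1.5), so $K(\Phi)=1$. For logistic errors $I(q)=q(1-q)$, and again $K=1$. For double exponential errors $I(q)=\min(q,1-q)$ and $K=2$.

With $N(0,1)$ errors and $N(0,\Sigma)$ carriers, the sensitivity of $T_n$ in the norm $|\cdot|_\Sigma$ is therefore exactly $\pi/2$, for every $p$ and every unknown $\Sigma$.

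If $\varepsilon$ is given, a variant $T_n^\varepsilon$ admits an explicit bound at that $\varepsilon$. In Stage 1, keep only the candidates whose regression depth satisfies

$$\inf_v\frac1{n_1}\#\{i\le n_1:\ r_i(\theta)\,v'x_i\ge0\}\ge\frac{1-\varepsilon}2-\delta_n, \tag{3.1}$$

or keep all of them if none qualifies. In Stage 3, take the mean of $\bar\lambda$ without conditioning.

**Theorem 3.3.** *Let $F=\Phi$, $G=N(0,\Sigma)$ with $\Sigma$ nonsingular, and $0<\varepsilon<1/3$. Put $s=\tan(\pi\bar\varepsilon)$. For every $p$, the maximum bias of $T^\varepsilon$ in the norm $|\cdot|_\Sigma$ is at most*

$$\frac{\bar\varepsilon\,s}{1-2e^{s^2/\pi}\,\Phi(-s\sqrt{2/\pi})}. \tag{3.2}$$

At this model $E_GD(v'x)=(2/\pi)\arctan|v|_\Sigma$. By (1.3), no estimate has maximum bias below $\tan(\pi\bar\varepsilon/2)$.

Table 1 compares the two bounds. Its last two rows are taken from Yohai (1985). They refer to point mass contaminations and to 95% efficient estimates that are given neither $\varepsilon$ nor the error scale.

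**Table 1.** Maximum bias divided by $\varepsilon$ at the normal model

| | $\varepsilon=0.10$ | $\varepsilon=0.15$ | $\varepsilon=0.20$ |
|---|---|---|---|
| Lower bound for all estimates | 1.76 | 1.89 | 2.07 |
| Upper bound (3.2), any $p$ | 2.08 | 2.45 | 3.01 |
| Twice the lower bound | 3.53 | 3.79 | 4.14 |
| Krasker–Welsch estimate, $p=3$ | 5.2 | 9.0 | not given |
| MM-estimate | 8.7 | 8.1 | 8.3 |

## 4. Breakdown-point and efficiency

Two known ideas give (a) and (b) without changing the sensitivity bound. The first, which underlies the MM-estimates, is that a fit with small residual scale cannot break down. The second is to recover least squares when the data show no contamination, as in Gervini and Yohai (2002).

Let $s(\theta)$ be the $(\lfloor n/2\rfloor+1)$-th smallest absolute residual. Let $T_{0,n}$ minimize it, as in Rousseeuw (1984). Call $\theta$ *acceptable* if $s(\theta)\le2s(T_{0,n})$. Given any estimate $\tilde T_n$, define $T_n^*$ by the first rule that applies:

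1. $T_n^*=\tilde T_n$ if $\tilde T_n$ is acceptable and $\Delta_n(\tilde T_n,T_n)\le\delta_n^{1/2}$.
2. $T_n^*=T_n$ if $T_n$ is acceptable.
3. $T_n^*=T_{0,n}$.

We use the finite sample breakdown-point of Donoho and Huber (1983), in which outliers are added to the sample. Let $c_n$ be the largest fraction of the carriers lying in a proper subspace.

**Theorem 4.1.** *Assume (A).*

*(i) At a sample with $c_n<1/2$, the breakdown-point of $T^*$ is at least $(1-2c_n)/(2-2c_n)$. Moreover, if some $\theta$ fits more than half of the observations exactly, so does $T_n^*$.*

*(ii) Under (B), $\gamma(T^*,G)\le K(F)/(2f(0))$.*

*(iii) Under (B), if $\varepsilon=0$ and $\tilde T_n$ is $n^{1/2}$-consistent, then $P(T_n^*=\tilde T_n)\to1$.*

**Remark 4.1.** Let the errors be normal with known variance, and let $\tilde T_n$ be the least squares estimate. Then $T^*$ is fully efficient and attains (1.4) at every $G$ with a finite nonsingular second moment matrix. Its breakdown-point tends to 0.5 for carriers in general position.

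## 5. Unknown error distribution

We now drop (A) and allow the fit to be any function $m(x)$. Its error is measured by

$$d(m)=E_GD(m(x)-\theta_0'x).$$

This is twice the probability that a clean observation falls between the fitted and the true surface.

The benchmark is $\bar\varepsilon$. At the normal model, $d$ is an increasing function of the usual bias of a linear fit, so by (1.3) no sequence of linear fits can guarantee a smaller error. The conditional median of $y$ given $x$ under $H$ does guarantee $\bar\varepsilon$, but it can be an arbitrarily irregular function of $p$ variables. We show that its guarantee can be approached with a sample size polynomial in $p$.

Let $\mathcal C$ be as in Stage 1. For each $x$, consider the grid of values

$$\theta'x+r_i(\theta),\qquad\theta\in\mathcal C,\ i\le n_1.$$

The grid points and the open intervals complementary to them are called *cells*. We maintain a distribution $\kappa(\cdot\mid x)$ on the cells, initially uniform. Let $M(x)$ be the leftmost cell with $\kappa$-mass at most $1/2$ strictly on each side of it. Define

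$$S_\theta(y,x)=\begin{cases}0&\text{if }\theta'x\in M(x),\\ 1/2&\text{if $y$ and $\theta'x$ are both above or both below }M(x),\\ -1/2&\text{otherwise.}\end{cases}$$

For fixed $x$, this function is constant on each cell. Put

$$\zeta_n=4\,(p^2\log^2n/n)^{1/4}.$$

As long as some $\theta\in\mathcal C$ gives $S_\theta$ an average greater than $\zeta_n$ over $z_{n_1+1},\dots,z_n$, take the first such $\theta$. Multiply $\kappa$ by $\exp(4\zeta_nS_\theta)$, normalize for each $x$, and recompute $M$. When no such $\theta$ remains, let $m_n(x)$ be the leftmost finite endpoint of $M(x)$.

This procedure uses none of $F$, $G$ and $\varepsilon$. When $x_1,\dots,x_{n_1}$ span $\mathbb R^p$, it is regression and affine equivariant, and also equivariant under positive changes of scale.

**Theorem 5.1.** *Let $F$ have a symmetric unimodal density. The procedure stops after at most $2p\log n/\zeta_n^2$ updates. For all $p$, $G$, $\theta_0$, $H^*$ and $\varepsilon\le1/2$, with probability at least $1-2/n$,*

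$$d(m_n)\le\bar\varepsilon+C\zeta_n .$$

We do not claim that the rates $\delta_n$ and $\zeta_n$ are optimal.

## 6. Appendix

We begin with some facts used throughout. For a symmetric unimodal density, the total variation distance between the laws of $u$ and $u+t$ is $D(t/2)\le D(t)$.

Under (A), definition (2.1) gives

$$I(q)\ge2a\,q(1-q). \tag{6.1}$$

Hence $f\ge a(1-F)$ on $[0,\infty)$, and so $1-F(t)\le e^{-at}/2$ for $t\ge0$. Since $a\ge f(0)$, we also have $D(t)\le\min(1,2a|t|)$. Together these give

$$k\le D\le3k . \tag{6.2}$$

The Boolean combinations of at most four half-spaces of $\mathbb R^{p+1}$ form a class $\mathcal A$ of VC dimension at most $Cp$. Put $\nu=Cp\log n/n$, and let $H_n$ be the empirical distribution. Each of the following events has probability at least $1-1/n$ (Blumer, Ehrenfeucht, Haussler and Warmuth, 1989; Vapnik and Chervonenkis, 1971).

**(E1)** Every $A\in\mathcal A$ containing none of $z_1,\dots,z_{n_1}$ has $H(A)\le\nu$.

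**(E2)** $\sup_{A\in\mathcal A}|H_n(A)-H(A)|\le C(p\log n/n)^{1/2}$.

The proof of Theorem 2.1 rests on two Lemmas.

**Lemma 2.1.** *Assume (A), and let $\ell_1\le\dots\le\ell_N$. There are disjoint intervals $J_1,\dots,J_N$ satisfying (2.2). Adding a constant to all the $\ell_i$ translates the intervals by that constant.*

**Proof.** For $i<j$ let $c_{ij}=(\ell_i+\ell_j)/2$, and define

$$\varphi_{ij}(\ell)=\operatorname{sgn}(c_{ij}-\ell)\big(1-e^{-2a|\ell-c_{ij}|}\big).$$

Then

$$\varphi_{ij}(\ell_i)=-\varphi_{ij}(\ell_j)=k(\ell_i-\ell_j),\qquad\varphi_{ij}'=-2a(1-|\varphi_{ij}|).$$

Put $A_0=0$, $A_N=1$ and

$$A_h(\ell)=\frac hN+\frac1{N^2}\sum_{i\le h<j}\varphi_{ij}(\ell),\qquad0<h<N.$$

With the conventions $F^{-1}(0)=-\infty$ and $F^{-1}(1)=\infty$, define

$$J_h=\Big(\ell_h+F^{-1}(A_{h-1}(\ell_h)),\ \ \ell_h+F^{-1}(A_h(\ell_h))\Big).$$

In the difference $A_h-A_{h-1}$, the pairs not involving $h$ cancel. Therefore

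$$A_h(\ell_h)-A_{h-1}(\ell_h)=\frac1N+\frac1{N^2}\sum_jk(\ell_h-\ell_j),$$

which is (2.2).

It remains to check that the intervals are well defined and disjoint. Fix $0<h<N$ and put $q=h/N$. Let $\bar\varphi$ be the average of $\varphi_{ij}(\ell)$ over $i\le h<j$. Then $A_h=q+q(1-q)\bar\varphi$ lies in $(0,1)$, and

$$A_h(1-A_h)=q(1-q)\,(1+(1-q)\bar\varphi)(1-q\bar\varphi)\ge q(1-q)(1-|\bar\varphi|).$$

The average of $|\varphi_{ij}|$ is at least $|\bar\varphi|$. Using (6.1), we get

$$-A_h'\le2a\,q(1-q)(1-|\bar\varphi|)\le2aA_h(1-A_h)\le I(A_h).$$

Thus $\ell+F^{-1}(A_h(\ell))$ has derivative $1+A_h'/I(A_h)\ge0$. Its value at $\ell_h$ is the right endpoint of $J_h$, and its value at $\ell_{h+1}$ is the left endpoint of $J_{h+1}$. Hence the intervals are disjoint. The translation property is clear from the formulas. ∎

**Lemma 2.2.** *There is $\theta_*\in\mathcal C$, determined by $\theta_0$ and $z_1,\dots,z_{n_1}$, such that for all $i\le n_1$,*

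$$r_i(\theta_0)\ge0\Rightarrow r_i(\theta_*)\ge0,\qquad r_i(\theta_0)\le0\Rightarrow r_i(\theta_*)\le0. \tag{6.3}$$

*On (E1), $E_GD((\theta_*-\theta_0)'x)\le4\nu$.*

**Proof.** Within the span of $x_1,\dots,x_{n_1}$, conditions (6.3) define a polyhedron. It contains the projection of $\theta_0$ and contains no line, so it has a vertex $\theta_*$. Every vertex belongs to $\mathcal C$.

The set $\{r(\theta_*)r(\theta_0)<0\}$ contains none of $z_1,\dots,z_{n_1}$. Its $H_0$-probability is $\frac12E_GD((\theta_*-\theta_0)'x)$. The bound now follows from (E1) and $H\ge H_0/2$. ∎

**Proof of Theorem 2.1.** Write $\delta=\delta_n$. Since $k\le1$, we may assume $\delta<1/2$, so that $\nu=C\delta^3$. Condition on $z_1,\dots,z_{n_1}$ and suppose that (E1) holds.

At most one of $N$ fits wins. By exchangeability, $\sum_\theta\lambda_t(\theta)e_t(\theta)\le1$. The normalizing constant in (2.4) is therefore at most 1. Write $e_t=e_t(\theta_*)$. Since the weight of $\theta_*$ starts at $n^{-p}$ or more and never exceeds 1,

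$$\prod_{t>n_1}(1-\eta+\eta e_t)\le n^p . \tag{6.4}$$

Let $\mu_t$ be the conditional expectation of $e_t$ given the past. The function $e\mapsto(1-\eta+\eta e)^{-1}$ is convex, and $0\le e_t\le N$. Bounding it by its chord gives

$$E\big[(1-\eta+\eta e_t)^{-1}\mid\text{past}\big]\le\frac1{1-\eta}\Big(1-\frac{\eta\mu_t}{1-\eta+\eta N}\Big)\le\exp\Big(\frac\eta{1-\eta}-\frac{\eta\mu_t}{1+\eta N}\Big).$$

Consequently,

$$\prod_{t>n_1}(1-\eta+\eta e_t)^{-1}\exp\Big(\frac{\eta\mu_t}{1+\eta N}-\frac\eta{1-\eta}\Big)$$

has expectation at most 1, and it is at most $n$ with probability at least $1-1/n$. Let $\bar\mu$ be the average of the $\mu_t$. On this event, (6.4) gives

$$\bar\mu\le(1+\eta N)\Big(\frac1{1-\eta}+\frac{(p+1)\log n}{\eta(n-n_1)}\Big)\le1+C\delta . \tag{6.5}$$

We next bound $\mu_t$ from below. If $y_t$ were equal to $\theta_*'x_t+u$, then by (2.2) the conditional mean of $e_t$ given $x_t$ and the past would be

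$$1+\frac{N-1}N\sum_\theta\lambda_t(\theta)\,k((\theta-\theta_*)'x_t).$$

Under $H_0$ this mean changes by at most $N\,D((\theta_*-\theta_0)'x_t)$. Under $H^*$ we use only $e_t\ge0$. The function $k$ is subadditive and bounded by 1, so (6.2) and Lemma 2.2 give

$$\mu_t\ge(1-\varepsilon)\Big(1+\sum_\theta\lambda_t(\theta)E_Gk((\theta-\theta_0)'x)-\frac1N-4(N+1)\nu\Big).$$

Both error terms are at most $C\delta$. Averaging over $t$ and using (6.5) proves (2.6). ∎

For Theorem 3.1 we need to replace $k$ by its tangent at the origin.

**Lemma 3.1.** *Assume (B). Let $\chi$ be even, and concave and nondecreasing on $[0,\infty)$, with $\chi(0)=0$ and $0<\chi'(0+)<\infty$. For each $\beta\in(0,1)$ there is $\tau>0$ such that $E_G\chi(v'x)\le\tau$ implies*

$$(1-\beta)\,\chi'(0+)\,\|v\|\le E_G\chi(v'x). \tag{6.6}$$

*For $\chi=k$, the number $\tau$ depends only on $\beta$ and $\omega$.*

**Proof.** Choose $t>0$ with $\omega(t)\le\beta/2$. Choose $t_0>0$ with $\chi(s)\ge(1-\beta/2)\chi'(0+)s$ on $[0,t_0]$.

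If $\|v\|\le t_0/t$, integrating over $\{|v'x|\le t\|v\|\}$ gives (6.6). If $\|v\|>t_0/t$, monotonicity gives $E_G\chi(v'x)\ge(1-\beta)\chi'(0+)t_0/t$. Take $\tau$ to be half of this last number. For $\chi=k$ we may take $t_0=\beta/a$, and then $a$ cancels. ∎

**Proof of Theorem 3.1.** Work on the intersection of (E2) and (2.6), and put $\xi=\varepsilon+\delta_n$. Let $\Delta_0$ and $\Delta_H$ be the versions of the pseudometric $\Delta_n$ under $H_0$ and $H$. We have

$$\Delta_0(\theta,\theta_0)=\tfrac12E_GD((\theta-\theta_0)'x),\qquad\tfrac12\Delta_0\le\Delta_H\le\Delta_0+\varepsilon,\qquad|\Delta_n-\Delta_H|\le C\delta_n. \tag{6.7}$$

By (6.2) and (2.6),

$$\sum_\theta\bar\lambda(\theta)\Delta_n(\theta,\theta_0)\le C\xi.$$

The number $w_n$ is at most the mean distance between two independent draws from $\bar\lambda$. The triangle inequality therefore gives $w_n\le C\xi$, and then $\Delta_n(\theta^c,\theta_0)\le C\xi$.

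Every candidate satisfying (2.5) thus has $\Delta_n(\theta,\theta_0)\le C\xi^{1/2}$. By (6.2) and (6.7), it also has $E_Gk((\theta-\theta_0)'x)\le C\xi^{1/2}$. For any fixed $\beta_1\in(0,1)$ and small enough $\xi$, Lemma 3.1 applies with $\beta_1$ to all these candidates. By Markov's inequality, their total weight is at least $1-w_n^{1/2}$. Convexity of the norm now gives

$$\|T_n-\theta_0\|\le\frac{\bar\varepsilon+C\delta_n}{a\,(1-\beta_1)(1-C\xi^{1/2})}.$$

The Theorem follows by taking $\beta_1$, and then $\alpha$, small enough. ∎

**Proof of Theorem 3.2.** Put $\gamma'=K'/(2f(0))$. By continuity, there is a rational $q=h/m\in(0,1)$ with

$$2q(1-q)>\gamma'I(q). \tag{6.8}$$

Let $p=m-1$, and identify $\mathbb R^p$ with the vectors of $\mathbb R^m$ whose coordinates sum to zero. For each $h$-element set $S\subset\{1,\dots,m\}$, let $x_S$ have coordinates $1\{i\in S\}-q$. Let $\theta_i$ be the projection of the $i$-th unit vector, so that $\theta_i'x_S=1\{i\in S\}-q$.

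Let $G_0$ be uniform on the $x_S$. The function $c\mapsto m^{-1}\sum_i\|c-t\theta_i\|_{G_0}$ is convex and invariant under permutations of the coordinates, so it is smallest at $c=0$. Hence, for $t>0$,

$$\max_i\|c-t\theta_i\|_{G_0}\ge2q(1-q)\,t\qquad\text{for all }c. \tag{6.9}$$

Fix a small $\beta>0$. Let $U$ be the open set of distributions $G$ on the $x_S$ with $|G(S)/G_0(S)-1|<\beta$ for all $S$. These satisfy (B), and $\|\cdot\|_G\ge(1-\beta)\|\cdot\|_{G_0}$.

Suppose that $\gamma(T,G)<\gamma'$ for all $G\in U$. Then the sets

$$U_j=\{G\in U:\ B(T,G,\varepsilon)\le\gamma'\varepsilon\ \text{ for }0<\varepsilon\le1/j\}$$

cover $U$. By Baire's theorem, some $U_j$ is dense in a neighborhood $U'\subset U$ of some $\bar G$.

Let $b=F^{-1}(1-q)$. For small $t>0$ put $\rho=f(b)/f(b-t)$. Since $\log f$ is Lipschitz near $b$, we have $|\rho-1|\le Lt$, where $L$ depends only on $F$ and $q$. By log-concavity, $\rho f(y-t)\ge f(y)$ for $y\ge b$, and the reverse inequality holds for $y\le b$. Therefore

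$$\begin{aligned}Z:=\int\max\{\rho f(y-t),f(y)\}\,dy&=F(b)+\rho(1-F(b-t))\\&=1+q(\rho-1)+tI(q)+o(t).\end{aligned}$$

Let $H$ be the distribution whose density at $(y,x_S)$ is

$$Z^{-1}\bar G(S)\max\{\rho f(y-t(1-q)),\ f(y+tq)\}.$$

Put $q_i=\bar G(\{S:i\in S\})$, so that $|q_i-q|\le\beta$. Define

$$Z_i=1+q_i(\rho-1),\qquad G_i(S)=\bar G(S)\,\rho^{1\{i\in S\}}/Z_i.$$

Then $H$ dominates $Z_i/Z$ times the model (1.1) with parameter $t\theta_i$ and carrier distribution $G_i$. Moreover,

$$1-Z_i/Z\le t\,(I(q)+L\beta)+o(t).$$

For small $t$, each $G_i$ lies in $U'$. We can then choose $G_i'\in U_j$ with $G_i\ge(1-t^2)G_i'$. It follows that, for small $t$, the same $H$ has the form (1.2) for all $m$ models $(t\theta_i,G_i')$, with

$$\varepsilon=t\,(I(q)+(L+1)\beta)\le1/j.$$

Under $H$, with probability tending to 1, we thus have $\|T_n-t\theta_i\|_{G_i'}\le(\gamma'+\beta)\varepsilon$ for every $i$. By (6.9),

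$$(1-\beta)\,2q(1-q)\le(\gamma'+\beta)\,(I(q)+(L+1)\beta).$$

For small $\beta$ this contradicts (6.8). ∎

**Proof of Theorem 3.3.** The frequencies in (3.1) differ from their $H$-probabilities by $O_P(n^{-1/2})=o_P(\delta_n)$, uniformly in $\theta$ and $v$. Since $H(r(\theta_0)v'x\ge0)\ge(1-\varepsilon)/2$ for all $v$, the vector $\theta_0$ satisfies (3.1) with probability tending to 1. By (6.3), so does $\theta_*$. The reduced list depends only on $z_1,\dots,z_{n_1}$, so the proof of Theorem 2.1 applies to it unchanged.

For a retained $\theta\ne\theta_0$, take $v=\theta-\theta_0$ in (3.1). This gives, uniformly in $\theta$,

$$\frac{1-\varepsilon}2-o_P(1)\le\frac{1-\varepsilon}2\big(1-E_GD(v'x)\big)+\varepsilon .$$

Hence $E_GD(v'x)\le2\bar\varepsilon+o_P(1)$, that is, $|v|_\Sigma\le s+o_P(1)$.

Here $a=(2/\pi)^{1/2}$, and $E_Gk(v'x)=g(|v|_\Sigma)$, where $g(s)$ is the denominator of (3.2). The function $g$ is concave and $g(0)=0$. Therefore

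$$|v|_\Sigma\le\big(s/g(s)+o_P(1)\big)\,E_Gk(v'x)$$

for all retained candidates. Averaging with respect to $\bar\lambda$ and using (2.6) proves the Theorem. ∎

**Proof of Theorem 4.1.** (i) The estimate $T^*$ is always acceptable. Add $m<n(1-2c_n)$ points to the sample, and let $Y=\max_{i\le n}|y_i|$. In the enlarged sample $s(0)\le Y$, so more than $(n+m)/2$ absolute residuals of $T^*$ are at most $2Y$.

More than $(n-m)/2>nc_n$ of these residuals belong to original observations, whose carriers therefore span $\mathbb R^p$. There are finitely many such sets of observations, so $T^*$ stays bounded. This gives the breakdown bound. For the exact fit statement, note that $s(T_{0,n})=0$ forces $s(T_n^*)=0$.

(ii) Let $b=F^{-1}(3/4)$, so that $D(0.9b)<1/2<D(1.1b)$. For all $\theta$, unimodality gives

$$H(|r(\theta)|\le0.9b)\le D(0.9b)+\varepsilon,$$

while the total variation bound gives

$$H(|r(\theta)|\le1.1b)\ge D(1.1b)-f(0)\|\theta-\theta_0\|-\varepsilon.$$

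By (E2), there is $\tau>0$ such that for $\varepsilon\le\tau$, with probability tending to 1, every $\theta$ with $\|\theta-\theta_0\|\le\tau$ is acceptable.

By Theorem 3.1, for small $\varepsilon$ the estimate $T_n$ is then acceptable with probability tending to 1. In that case $\Delta_n(T_n^*,T_n)\le\delta_n^{1/2}$, and (6.7) gives

$$E_GD((T_n^*-\theta_0)'x)\le2f(0)\|T_n-\theta_0\|+o_P(1).$$

Now apply Lemma 3.1 with $\chi=D$, for which $\chi'(0+)=2f(0)$, and then Theorem 3.1.

(iii) When $\varepsilon=0$, both $T_n$ and $\tilde T_n$ are within $O_P(\delta_n)$ of $\theta_0$. As in (ii), $\tilde T_n$ is acceptable with probability tending to 1. Since $\Delta_0(\theta,\vartheta)\le f(0)\|\theta-\vartheta\|$, we also have $\Delta_n(\tilde T_n,T_n)=O_P(\delta_n)=o_P(\delta_n^{1/2})$. Thus the first rule applies with probability tending to 1. ∎

**Proof of Theorem 5.1.** Write $\zeta=\zeta_n$. If $\zeta>1$, no update occurs and the bound is trivial, so assume $\zeta\le1$. Condition on $z_1,\dots,z_{n_1}$.

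We first bound the number of updates. Let $\Lambda$ be the average, over $i>n_1$, of the logarithm of the mass that $\kappa(\cdot\mid x_i)$ gives to the cell containing $y_i$. There are at most $2n^{p+1}+1\le n^{4p}$ cells. Hence initially $\Lambda\ge-4p\log n$, and always $\Lambda\le0$.

By the choice of $M(x)$, the $\kappa$-mean of $S_\theta$ is at most 0 for each $x$. By Hoeffding's lemma, the normalizing constant of an update is at most $\exp(2\zeta^2)$. Each update therefore raises $\Lambda$ by more than $4\zeta^2-2\zeta^2$. There are at most $R=2p\log n/\zeta^2$ updates.

We next pass from the sample to $H$. Each function $S_\theta$ that can arise is determined by a sequence of at most $R+1$ candidates. The logarithm of the number of such functions is at most

$$(R+1)\log(2n^p)\le8p^2\log^2n/\zeta^2=n\zeta^2/32.$$

For each of them, Hoeffding's inequality bounds by $\exp(-n\zeta^2)$ the probability that its $H$-mean exceeds its sample average by more than $\zeta$. So, with probability at least $1-1/n$, the final functions satisfy $E_HS_\theta\le2\zeta$ for all $\theta\in\mathcal C$. Taking $\theta=\theta_*$ from Lemma 2.2 and using $S_\theta\ge-1/2$, we obtain

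$$2E_{H_0}S_{\theta_*}\le\bar\varepsilon+8\zeta . \tag{6.10}$$

It remains to relate (6.10) to $d(m_n)$. Assume (E1), and put

$$e(x)=D((\theta_*-\theta_0)'x),\qquad w(x)=H_0(y\in M(x)\mid x).$$

Lemma 2.2 gives $E_Ge\le4\nu$. If an interval $J$ contains none of the residuals $r_i(\theta_*)$, $i\le n_1$, then (E1) gives $H_0(r(\theta_*)\in J)\le2\nu$. Hence $P(u\in J)\le6\nu$. Either $M(x)$ is a point, or $M(x)-\theta_*'x$ is such an interval. In both cases,

$$w(x)\le6\nu+e(x).$$

Let $V(t)=F(t-\theta_0'x)$, so that $|2V(\theta_*'x)-1|=e(x)$. We claim that

$$|2V(m_n(x))-1|\le2E_{H_0}(S_{\theta_*}\mid x)+2e(x)+2w(x). \tag{6.11}$$

If $\theta_*'x\in M(x)$, then $S_{\theta_*}=0$ and the left side is at most $e(x)+2w(x)$.

If $\theta_*'x$ lies above $M(x)$, let $t^+$ be the right endpoint of $M(x)$. Then

$$2E_{H_0}(S_{\theta_*}\mid x)=1-2V(t^+)\ge-e(x).$$

Therefore $|1-2V(t^+)|\le2E_{H_0}(S_{\theta_*}\mid x)+2e(x)$. Since $|V(m_n(x))-V(t^+)|\le w(x)$, inequality (6.11) follows. The case in which $\theta_*'x$ lies below $M(x)$ is symmetric.

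Integrating (6.11) and using (6.10), we get $d(m_n)\le\bar\varepsilon+8\zeta+C\nu$. Since $\nu\le C\zeta$, the Theorem follows. ∎
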